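# Sharp Identification in Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### With Minimax Rates for Surfaces and Edges

**Abstract.** Free Discontinuity Regression (FDR) estimates a regression surface and its jumps through a convex relaxation of the Mumford–Shah functional. Its identification theorem is qualitative and assumes a piecewise regular surface. We prove a non-asymptotic version for every bounded measurable surface, in every dimension. At fidelity weight $\lambda$, the variation of any solution at distance more than $\eta$ from the complete graph of the surface is at most $\exp(-c\lambda\eta^2/\log(4/\eta))$, provided $\eta\ge C\lambda^{-1/2}\log\lambda$. For indicator solutions it is exactly zero. For piecewise Lipschitz surfaces this gives the Hausdorff rate $\lambda^{-1/2}\log\lambda$, which is sharp, including the logarithm. In two and three dimensions we also show that one FDR fit attains the minimax rate both for the discontinuity set in Hausdorff distance and for the surface in supremum norm away from that set.

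## 1 Introduction

When a regression surface jumps at unknown places, an estimator should recover the smooth parts, the edges and the jump heights together. The graph of the surface, completed by vertical walls at the jumps, records all three. It is therefore natural to ask how close an estimate comes to this graph.

Gunsilius and Van Dijcke (2023), henceforth GV, proposed FDR for this problem. The method solves the convex relaxation of the Mumford–Shah (1989) functional due to Alberti, Bouchitté and Dal Maso (2003) and Pock et al. (2009). Theorem 1 of GV states that, as $\lambda\to\infty$, the gradient of the relaxed solution vanishes and its jump set approaches the graph in Hausdorff distance. It assumes that the surface is in $SBV$, has finite Mumford–Shah energy, and is Lipschitz away from its jumps. Neither this theorem nor their consistency theorem gives a rate.

We remove these regularity assumptions, find the sharp rate, and extend the analysis to finite samples. For indicator solutions we obtain the conclusion of GV for every bounded measurable surface. For arbitrary solutions we obtain Hausdorff convergence after discarding a set that carries less variation than any prescribed power of $1/\lambda$. Nothing has to be discarded for the estimator read off on a grid.

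Table 1 lists the closest results. For total variation denoising, Hausdorff convergence of level sets was proved by Chambolle et al. (2017) and Iglesias and Mercier (2021). Their arguments use that each level set solves its own minimization problem. That route is closed here, since Carioni and Patrini (2026) showed that the planar relaxation with Dirichlet data can have a gap. We work directly with non-binary solutions.

**Table 1: Results for large fidelity weight**

| | Dimension | Surface | Conclusion |
|---|---|---|---|
| Richardson (1992) | 2 | finite energy, Lipschitz off the jumps | jump sets of the non-convex problem converge |
| Morini (2002) | any | Lipschitz off a closed $C^{2,\alpha}$ edge, jumps bounded below | edge recovered exactly |
| GV | any | as in Richardson | convergence to the graph, no rate |
| This paper | any | bounded, measurable | concentration at the sharp scale $\lambda^{-1/2}\log\lambda$ |

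Our proofs adapt several known devices: exponential weights (Agmon, 1982; Davies, 1992), the iteration of De Giorgi (1957), and hole filling (Widman, 1971). We describe lifted functions by a continuity equation, as Vogt et al. (2020) do, with an added jump term. Lemma 4 uses an average of vertical shifts, a device that Carioni and Patrini use to produce their gap. Lemma 6 is a local, multiscale form of the calibration of smooth solutions by Alberti et al. (2003).

## 2 Free Discontinuity Regression

This section fixes the model and the convex problem. Further notation is in Appendix A.

### 2.1 Regression framework

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$, where $X_i\in\mathcal X=(0,1)^d$ has a density. Let $f_*(x)$ and $f^*(x)$ be the essential lower and upper limits of $f$ at $x$. The target is the compact set
$$\Gamma_f=\{(x,t)\in\overline{\mathcal X}\times\mathbb R:\ f_*(x)\le t\le f^*(x)\},$$
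called the *complete graph*. We write $\mathbb 1_f(x,t)=\mathbb 1\{t<f(x)\}$.

### 2.2 Convexification Through Calibrations

Fix a Borel datum $g$ with $|g|\le2$ and a Borel weight $w$ with $0<c_x\le w\le1/c_x$. In the population problem $g=f$ and $w$ is the design density.

Let $\mathcal C$ consist of all $v:\mathcal X\times\mathbb R\to[0,1]$ with finite total variation, $v(x,-\infty)=1$ and $v(x,+\infty)=0$. Let $K$ consist of all $p=(p^x,p^t)$, with $p^x\in C_0$ and $p^t$ bounded and Borel, such that everywhere
$$p^t\ge\frac{|p^x|^2}{4w}-\lambda w\,(t-g)^2,\qquad\Big|\int_{t_1}^{t_2}p^x(x,t)\,dt\Big|\le\nu .$$
A *solution* is a minimizer over $\mathcal C$ of
$$E(v)=\sup_{p\in K}\int p\cdot Dv.\tag{1}$$

**Definition 1.** Split $\mathcal X$ into $N^d$ cubic cells of side $h=1/N$. The FDR estimator $\hat u$ takes on the cell $Q$ the value
$$\hat u_Q=\sup\Big\{t:\ h^{-d}\int_Qv(x,t)\,dx>\tfrac12\Big\}.$$

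GV require $p^t\in C_0$ and $v\in SBV$. The next result connects the two formulations.

**Proposition 1.** *Problem (1) has a solution. If $g$ is continuous almost everywhere, every solution in the formulation of GV solves (1) with $w$ replaced by its lower semicontinuous envelope.*

The proof in GV uses that the discontinuity set has a closure of measure zero. Their surfaces are then continuous almost everywhere, so our results cover that case. Their stated assumptions do not imply this property, and without it $p^t$ must be allowed to be discontinuous.

**Example 1.** Let $d\ge2$. Take balls in $\mathcal X$ with disjoint closures, dense union, finite total perimeter and total volume below $1/2$. Let $f$ be the indicator of their union. Then $f\in SBV$ has finite energy. Its discontinuity set has positive $\mathscr H^{d-1}$-measure near each of its points, and $f=1$ at positive distance from that set. So Assumptions 1 and 2 of GV hold.

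A continuous admissible $p^t$ satisfies $p^t(x,1)\ge0$ on the balls, hence for all $x$. Thus $v=\mathbb 1\{t<1\}$ has energy zero in their formulation and is optimal for every $\lambda$. Its jump set stays at Hausdorff distance $1$ from the graph.

## 3 Statistical Properties

We treat the population problem first and the empirical estimator second. Proofs are collected in Appendix B.

### 3.1 Identification of the Complete Graph

**Assumption 1.** $f$ is Borel with $|f|\le1$, and $c_x\le w\le1/c_x$.

The bound $1$ is a normalization, because rescaling the outcome changes only $\nu$. The next assumption is needed only for two-sided rates.

**Assumption 2.** Finitely many disjoint open sets $U_j\subset\mathcal X$ cover $\mathcal X$ up to a null set. On $U_j$ we have $f=f_j$, where $f_j:\overline{\mathcal X}\to[-1,1]$ is $L$-Lipschitz. There is $\gamma>0$ such that $U_j\cap B_r(x)$ contains a Euclidean ball of radius $\gamma r$ whenever $x\in\overline U_j$ and $0<r\le1$.

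Corners, junctions and jumps that fade to zero are allowed. Put
$$O_\eta=\{z\in\mathcal X\times\mathbb R:\ \operatorname{dist}(z,\Gamma_f)>\eta\}.$$

**Theorem 1.** *There are $C_0$ and $\lambda_0$, depending only on $d$ and $c_x$, with the following property. Let Assumption 1 hold, $\lambda\ge\lambda_0$, $\nu\ge1/\lambda$ and $\eta_\lambda=C_0\lambda^{-1/2}\log\lambda$. Let $v_\lambda$ be any solution with datum $f$.*

*(i) For $\eta_\lambda\le\eta\le1$,*
$$\int_{O_\eta}|v_\lambda-\mathbb 1_f|+|Dv_\lambda|(O_\eta)\le\exp\Big(-\frac{\lambda\eta^2}{600\log(4/\eta)}\Big)\le\lambda^{-d-1}.$$

*(ii) If $v_\lambda$ takes its values in $\{0,1\}\cup[1/\lambda,1-1/\lambda]$, then $v_\lambda=\mathbb 1_f$ almost everywhere on $O_{\eta_\lambda}$.*

*(iii) The set $\Sigma_\lambda=\operatorname{spt}|Dv_\lambda|\setminus O_{\eta_\lambda}$ satisfies $d_H(\Sigma_\lambda,\Gamma_f)\to0$ as $\lambda\to\infty$. Under Assumption 2,*
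$$d_H(\Sigma_\lambda,\Gamma_f)\le C\lambda^{-1/2}\log\lambda\qquad\text{for }\lambda\ge C,\quad\text{where }C=C(d,c_x,L,\gamma).$$

Part (i) controls the absolutely continuous, jump and Cantor parts of $Dv_\lambda$ at once. Enlarging $C_0$ replaces $\lambda^{-d-1}$ by any power of $1/\lambda$. It follows that $\nabla v_\lambda\to0$ in measure off $\Gamma_f$, and almost everywhere there along any sequence with $\lambda_k/\log k\to\infty$. The set $\Gamma_f$ is null when $f$ is continuous almost everywhere.

If the solutions are indicators, then $J_{v_\lambda}$ is dense in $\Sigma_\lambda$ by (ii). Hence
$$d_H(J_{v_\lambda},\Gamma_f)\to0\quad\text{for every bounded measurable }f,$$
with the rate in (iii) under Assumption 2. Neither that rate nor the width $\eta_\lambda$ can be improved uniformly in $f$.

**Proposition 2.** *Let $w=1$, fix $\nu>0$, and let $f=\lambda^{-1/3}\mathbb 1\{x_1>1/2\}$. For large $\lambda$ the solution is unique, is an indicator, and has a jump point at distance at least $\frac1{12}\lambda^{-1/2}\log\lambda$ from $\Gamma_f$.*

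These surfaces satisfy Assumption 2 with $L=0$ and $\gamma$ depending only on $d$.

### 3.2 The Empirical Estimator and Its Rates

Our first result is deterministic and places no condition on the values of the solution.

**Proposition 3.** *Let Assumption 1 hold, $\lambda\ge2$ and $\nu>0$. Suppose that for some $\bar\varepsilon\in[0,1]$ the datum satisfies*
$$\operatorname{ess\,inf}_Qf-\bar\varepsilon\le g\le\operatorname{ess\,sup}_Qf+\bar\varepsilon$$
*almost everywhere on each cell $Q$. Put $r=N^{-1}+\sqrt{\log\lambda\,\log(\lambda N)/\lambda}$.*

*Then, for any solution, every point of $\Gamma_{\hat u}$ lies within $C(d,c_x)(r+\bar\varepsilon)$ of $\Gamma_f$. If $g=f$ and $r\to0$, then $d_H(\Gamma_{\hat u},\Gamma_f)\to0$. Under Assumption 2,*
$$d_H(\Gamma_{\hat u},\Gamma_f)\le C(d,c_x,L,\gamma)\,(r+\bar\varepsilon).$$

As in GV, the empirical datum is the histogram $\hat f$, the mean of the $Y_i$ in each cell. We set it to zero on empty cells and truncate it to $[-2,2]$. We analyze exact solutions of (1) with this datum, rather than their finite-difference approximations.

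When no cell is empty, Proposition 3 applies almost surely with $\bar\varepsilon$ the largest absolute cell mean of the errors, provided this is at most $1$. The dependence in the data plays no role. Optimal edge recovery, however, needs cells so small that $\bar\varepsilon$ does not tend to zero. The next theorem covers that regime.

**Assumption 3.** The $X_i$ are i.i.d. with density at least $c_x$. For all $a\in\mathbb R^n$,
$$\mathbb E\big[e^{\sum_ia_i\varepsilon_i}\mid X_1,\dots,X_n\big]\le e^{\sigma^2|a|^2/2}.$$
For some $\kappa>0$ and all $i\ne j$, $|f_i-f_j|\ge\kappa$ on $\overline U_i\cap\overline U_j$.

The errors may be correlated. For example, they may be conditionally Gaussian with a covariance matrix of operator norm at most $\sigma^2$.

The discontinuity set is $S=\bigcup_{i\ne j}\overline U_i\cap\overline U_j$. For a constant $\delta>0$, set
$$\epsilon_n=\frac{\log n}n,\qquad N=\lfloor(\delta^2/\epsilon_n)^{1/d}\rfloor,\qquad\lambda=\epsilon_n^{-2/(d+2)},\qquad\nu=\delta\lambda/N,\qquad w=1.$$
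Let $\hat S$ be the union of the cell faces across which $\hat u$ changes by at least $\delta^{1/3}$.

**Theorem 2.** *Let $d\in\{2,3\}$ and let Assumptions 2 and 3 hold. Fix $\delta$ small enough in terms of $d,c_x,L,\gamma,\kappa,\sigma$. There are $C,C',n_0$, depending only on these numbers and $\delta$, such that the following holds for $n\ge n_0$ and $r_n=C'\epsilon_n^{1/(d+2)}\log n$. With probability at least $1-n^{-2}$, every solution with datum $\hat f$ satisfies:*

*(i) $d_H(\hat S,S)\le C(\log n/n)^{1/d}$.*

*(ii) $|\hat u-f|\le C(\log n/n)^{1/(d+2)}$ almost everywhere on $\{\operatorname{dist}(\cdot,S)\ge r_n\}$.*

*(iii) Suppose $x\in\overline U_i\cap\overline U_j$ and $B_{4r_n/\gamma}(x)$ meets no other piece. Then the essential oscillation of $\hat u$ on $B_{4r_n/\gamma}(x)\cap\{\operatorname{dist}(\cdot,\hat S)\ge2r_n\}$ is within $Cr_n$ of the jump size $|f_i(x)-f_j(x)|$.*

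The rate in (i) is minimax for Lipschitz edges (Korostelev and Tsybakov, 1993). The rate in (ii) is minimax already for Lipschitz surfaces without edges (Stone, 1982). We make no optimality claim for (iii).

## 4 Conclusion

FDR identifies the complete graph of any bounded measurable surface. Its solutions concentrate within $C\lambda^{-1/2}\log\lambda$ of that graph, and this scale is sharp. In two and three dimensions, one choice of tuning parameters is rate-optimal for both the surface and its edges.

**Outlook.** We have not shown that the small variation left by Theorem 1(i) vanishes for solutions that take values arbitrarily close to, but different from, $0$ or $1$. Rates for the finite-difference scheme and for data-driven tuning also remain open.

## Appendix A: Mathematical Notation and Definitions

We follow Ambrosio, Fusco and Pallara (2000) for functions of bounded variation. The jump set of $v$ is $J_v$, and $d_H$ is the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$. For $x\in\overline{\mathcal X}$, $B_r(x)$ is the open ball intersected with $\mathcal X$. Constants $c,C$ may change between lines.

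For any bounded measurable $f$ and $x\in\overline{\mathcal X}$,
$$\operatorname{dist}((x,t),\Gamma_f)>\eta\ \Longrightarrow\ f\le t-\tfrac\eta2\text{ a.e. on }B_{\eta/2}(x),\ \text{ or }\ f\ge t+\tfrac\eta2\text{ a.e. on }B_{\eta/2}(x).\tag{2}$$
Indeed, the connected set $B_{\eta/2}(x)\times[t-\eta/2,t+\eta/2]$ is covered by the disjoint open sets lying above $f^*$ and below $f_*$, and $f_*\le f\le f^*$ a.e.

Functions on $\mathcal X$ are extended to be even and $2$-periodic in each variable. A *Neumann field* is the gradient of such a function that is $C^1$ and has bounded Laplacian.

A *Young measure* is a measure $\mu=dx\otimes\mu_x$ with probability measures $\mu_x$ on $\mathbb R$. Let $\mathcal T$ be the space of $C^1$ fields $\Phi:\mathcal X\times\mathbb R\to\mathbb R^d$ that vanish for $x$ outside a compact set and have $\partial_t\Phi=0$ for large $|t|$. Write $[\Phi](x,t_1,t_2)=\Phi(x,t_2)-\Phi(x,t_1)$, and define
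$$R(\mu)=\sup\Big\{-\int\Big(\operatorname{div}_x\Phi+\frac{|\partial_t\Phi|^2}{4w}\Big)d\mu:\ \Phi\in\mathcal T,\ |[\Phi]|\le\nu\Big\}.$$

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Suppose $E(v)<\infty$. Testing with $p^x=0$ and $p^t\ge0$ shows that $\mu=-D_tv$ is nonnegative. It is then a Young measure, and $v(x,t)=\mu_x((t,\infty))$.

Cutoffs in $x$, unimodal cutoffs in $t$, and mollification preserve the constraint on $p^x$. We may therefore take $p^x=\partial_t\Phi$ with $\Phi\in\mathcal T$. Integration by parts gives $\int\partial_t\Phi\cdot D_xv=-\int\operatorname{div}_x\Phi\,d\mu$. Letting $p^t$ decrease to its lower bound, we find
$$E(v)=R(\mu)+\lambda\int w\,(t-g)^2\,d\mu.\tag{3}$$

**Lemma 1.** *If $R(\mu)<\infty$, there are $\xi\in L^2(\mu)^d$ and a finite $\mathbb R^d$-valued measure $\pi$ on $\mathcal X\times[-\infty,\infty]^2$ such that $R(\mu)=\int w|\xi|^2d\mu+\nu\|\pi\|$ and*
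$$\int(\operatorname{div}_x\Phi+\xi\cdot\partial_t\Phi)\,d\mu+\int[\Phi]\cdot d\pi=0\qquad\text{for all }\Phi\in\mathcal T.\tag{4}$$
*If $\mu$ is carried by $\{|t|\le2\}$, we can take $\pi$ carried by $\{|t_1|,|t_2|\le3\}$. Then (4) also holds for $\Phi=\phi z$, where $\phi\in C^1(\overline{\mathcal X}\times\mathbb R)$ and $z$ is a Neumann field.*

*Proof.* On $L^2(\mu)^d\times C_0(\mathcal X\times[-\infty,\infty]^2)^d$, let $H(q,\psi)=\int|q|^2/(4w)\,d\mu$ if $\|\psi\|_\infty\le\nu$, and $H=\infty$ otherwise. This function is convex and continuous at $0$. The affine set
$$\Big\{\Big(\partial_t\Phi,\ [\Phi],\ -\int\operatorname{div}_x\Phi\,d\mu-R(\mu)\Big):\Phi\in\mathcal T\Big\}$$
misses the interior of the epigraph of $H$. By Hahn–Banach it lies in a closed hyperplane that also misses this interior.

The hyperplane is not vertical, since $(0,0,1)$ is an interior point. So it is the graph of $\langle(\xi,\pi),\cdot\rangle-R(\mu)$ for some $(\xi,\pi)$ in the dual space. This gives (4) and
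$$\int w|\xi|^2d\mu+\nu\|\pi\|=H^*(\xi,\pi)\le R(\mu).$$
Young's inequality in (4) gives the reverse bound.

Fix a smooth $T_0$ that equals the identity exactly on $[-2,2]$, with $0\le T_0'\le1$, $|T_0|\le3$ and $T_0'$ compactly supported. If $\mu$ is carried by $\{|t|\le2\}$, apply (4) to $\Phi(x,T_0(t))$. This shows that $\pi$ may be replaced by its image under $T_0$ in both variables $t_1,t_2$.

For a smooth Neumann field $z$, multiply $\phi z$ by a product of one-dimensional boundary cutoffs. The normal component of $z$ vanishes on each face. So the extra term in (4) is bounded and is supported over a set of vanishing volume. For general $z$, mollify: the fields converge uniformly, and their divergences converge boundedly a.e. ∎

*Proof of Proposition 1.* Minimize the right side of (3) over all Young measures. Its sublevel sets are tight. It is lower semicontinuous, being a supremum of integrals of bounded functions that are measurable in $x$ and continuous in $t$. So a minimizer exists.

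Pushing $\mu$ forward by $T_0$ does not increase $R$, as the test field $\Phi(x,T_0(t))$ shows. It strictly lowers the fidelity term unless $\mu$ is carried by $\{|t|\le2\}$. Every minimizer is therefore carried by that set, and (4) shows that the associated $v$ lies in $\mathcal C$. Thus the solutions of (1) are exactly the minimizers of (3) over Young measures.

Smooth functions have the same infimum. To see this, average $v((1-\epsilon)x+\epsilon y,t)$ against a smooth probability density in $y$ with compact support in $\mathcal X$, and then mollify in $t$. Apply the same averaging to (4). The averages of $\int|\xi|^2d\mu_x$ and of the first two moments of $\mu_x$ converge in $L^1(\mathcal X)$. The mass of $\pi$ grows by at most the factor $(1-\epsilon)^{1-d}$. Hence the energies converge to the minimum, and minimizers over $SBV$ are solutions.

Finally, requiring $p^t\in C_0$ replaces its lower bound by the upper semicontinuous envelope of that bound. The envelope lies below $|p^x|^2/(4c_x)\in C_0$, so it is a decreasing limit of $C_0$ functions. At continuity points of $g$, it equals the original expression with $w$ replaced by its lower semicontinuous envelope. So (3) holds with that weight. ∎

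### B.2 Proof of Theorem 1

From now on $(\mu,\xi,\pi)$ belongs to a solution with datum $g$. We write $\nabla_\xi\phi=\nabla_x\phi+\xi\,\partial_t\phi$. All our competitors come from one inequality.

**Lemma 2.** *Let $U$ be uniform on $[-1,1]$. Let $T_j(x,t,U)$ and $\theta_j(x,t)\ge0$ be finitely many functions that are $C^1$ up to the boundary, with $\sum_j\theta_j=1$. Put $P(x,t)=\sum_j\theta_j\operatorname{Law}(T_j)$. Suppose $P(x,t_1)$ and $P(x,t_2)$ have common mass at least $\omega(x,t_1,t_2)\ge0$. Then*
$$\nu\int\omega\,d|\pi|+\int w\big(|\xi|^2+\lambda(t-g)^2\big)d\mu\le\sum_j\int\Big(w\theta_j\,\mathbb E\big[|\nabla_\xi T_j|^2+\lambda(T_j-g)^2\big]+\nu|\nabla_\xi\theta_j|\Big)d\mu.\tag{5}$$

*Proof.* Let $\mu'_x=\int P(x,t)\,d\mu_x(t)$, and take $\Phi\in\mathcal T$ with $|[\Phi]|\le\nu$. Apply (4) to $\tilde\Phi=\sum_j\theta_j\mathbb E\Phi(x,T_j)$, whose values for $|t|>3$ are irrelevant. Since $\sum_j\nabla_\xi\theta_j=0$, the first integrand in (4) equals
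$$\sum_j\theta_j\mathbb E\big[(\operatorname{div}_x\Phi)(x,T_j)+\partial_t\Phi(x,T_j)\cdot\nabla_\xi T_j\big]+\sum_j\nabla_\xi\theta_j\cdot\mathbb E[\Phi(x,T_j)-\Phi(x,0)].$$
Also $|[\tilde\Phi]|\le\nu(1-\omega)$. Young's inequality and the supremum over $\Phi$ give
$$R(\mu')\le\sum_j\int\big(w\theta_j\mathbb E|\nabla_\xi T_j|^2+\nu|\nabla_\xi\theta_j|\big)d\mu+\nu\int(1-\omega)\,d|\pi|.$$
Now compare $\mu$ with $\mu'$ in (3). ∎

Taking the single map $T=t+\epsilon\phi$ and letting $\epsilon\to0$ from both sides yields
$$\int w\big(\xi\cdot\nabla_\xi\phi+\lambda(t-g)\phi\big)d\mu=0\qquad\text{for all }\phi\in C^1(\overline{\mathcal X}\times\mathbb R).\tag{6}$$

**Lemma 3.** *Let $\lambda^{-1/2}\le\rho\le1$ and $|a|\le2$, and suppose $g\le a$ a.e. on $B_{4\rho}(x_0)$. Put $Z=B_{2\rho}(x_0)\times(a+\rho,\infty)$. Then*
$$\int_Z(1+|\xi|^2)\,d\mu\le32c_x^{-2}\lambda\beta,\qquad\beta=\exp\Big(-\frac{2\lambda\rho^2}{\log(4/\rho)}\Big).$$

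*Proof.* Let $q>0$, $s=(t-a)_+$ and $\chi=\exp\big(-\sqrt{2q\lambda}\,(|x-x_0|-2\rho)_+\big)$. After approximating $\chi$ by smooth functions, (6) with $\phi=\chi s^{q+1}$ reads
$$\int w\big((q+1)\chi s^q|\xi|^2+s^{q+1}\xi\cdot\nabla\chi+\lambda\chi s^{q+2}\big)d\mu=\lambda\int w\chi\,(g-a)s^{q+1}d\mu.$$
On the left use $\sqrt{2q\lambda}\,s|\xi|\le q|\xi|^2+\lambda s^2/2$. On the right the integrand is nonpositive over $B_{4\rho}(x_0)$, and both $s$ and $g-a$ are at most $4$. Hence
$$\int w\chi s^q\big(|\xi|^2+\tfrac\lambda2s^2\big)d\mu\le\lambda c_x^{-1}4^{q+2}e^{-2\rho\sqrt{2q\lambda}}.$$
On $Z$ we have $\chi=1$, $s\ge\rho$ and $\lambda s^2\ge1$. Choose $q=2\lambda\rho^2/\log^2(4/\rho)$. ∎

Lemma 3 does not control jumps into $Z$, because truncating a jump does not lower its cost. To control them, we resample the unwanted values and slightly blur the others.

**Lemma 4.** *Let $\lambda\ge1$ and $\nu\ge1/\lambda$. Let $\theta\in C^1(\overline{\mathcal X}\times\mathbb R)$ and $\tau\in C(\overline{\mathcal X})\cap H^1$ take values in $[0,1]$. Put $A_\theta=\{\theta(x,t_1)=1\text{ or }\theta(x,t_2)=1\}$. Then*
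$$\int_{A_\theta}\tau\,d|\pi|\le C\lambda^2\Big(\int(\theta+|\nabla_\xi\theta|)\,d\mu+\|\tau\|_\infty\|\tau\|_{H^1}^2\Big).$$

*Proof.* By approximation, assume that $\tau$ is smooth and positive. Let $\bar\tau=\|\tau\|_\infty$. In Lemma 2 use the three pairs $(\theta_j,T_j)$ given by
$$(\theta,\ 4U),\qquad\big(\bar\tau(1-\theta),\ t+\tau U\big),\qquad\big((1-\bar\tau)(1-\theta),\ t\big).$$
Every $P(x,t)$ with $|t|\le3$ dominates $1/8$ times Lebesgue measure on $[t-\tau,t+\tau]\subset[-4,4]$. Where $\theta=1$, it has density $1/8$ on all of $[-4,4]$. We may therefore take $\omega=\frac\tau4\mathbb 1_{A_\theta}$. Since $\mathbb EU=0$, (5) gives
$$\frac\nu4\int_{A_\theta}\tau\,d|\pi|\le\int\big(36\lambda w\theta+2\nu|\nabla_\xi\theta|\big)d\mu+\frac{\bar\tau}3\int w\big(|\nabla\tau|^2+\lambda\tau^2\big)dx.$$
Divide by $\nu$. ∎

**Lemma 5.** *In the setting of Lemma 3, let $\nu\ge1/\lambda$, and suppose that $v$ takes no values in $(0,1/\lambda)$. If $\mu(Z)\le c\lambda^{-30d}$ for a small $c=c(d,c_x)$, then $\mu$ vanishes on $Z'=B_\rho(x_0)\times(a+2\rho,\infty)$.*

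*Proof.* Put
$$Z_k=B_{(1+2^{-k})\rho}(x_0)\times\big(a+(2-2^{-k})\rho,\infty\big),\qquad V_k=\mu(Z_k).$$
Choose smooth $\theta_k=\chi_k(x)\psi_k(t)$ with $\psi_k$ nondecreasing, $\mathbb 1_{Z_{k+1}}\le\theta_k\le\mathbb 1_{Z_k}$, and derivatives bounded by $C2^k\sqrt\lambda$.

Use (6) with $\phi=\chi_k^2\int_{-\infty}^t\psi_k$. Here $(t-g)\phi\ge0$, and $\int_{-\infty}^t\psi_k\le4\psi_k(t)$ for $t\le2$. Cauchy–Schwarz gives
$$\int w\chi_k^2\psi_k|\xi|^2d\mu\le64\int w|\nabla\chi_k|^2\psi_k\,d\mu\le C4^k\lambda V_k.$$
Hence $\int_{Z_{k+1}}|\xi|\,d\mu\le C2^k\sqrt\lambda\,V_k$, and
$$\int(\theta_j+|\nabla_\xi\theta_j|)\,d\mu\le W:=C4^k\lambda V_k\qquad\text{for }j=k+1,\ k+2.$$

Let $F$ be the set of $x$ for which $\mu_x$ charges the section of $Z_{k+3}$. By the hypothesis and the right-continuity of $v(x,\cdot)$, this charge is at least $1/\lambda$ for a.e. $x\in F$. So $V_{k+3}\le|F|\le\lambda V_k$. We may assume $|F|>0$.

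Let $z$ be the Neumann field with $\operatorname{div}z=\mathbb 1_F-|F|$. The Calderón–Zygmund estimates on the torus with exponents $2$ and $2d$, together with Morrey's inequality, give
$$\|z\|_{H^1}^2\le C|F|,\qquad\|z\|_\infty\le C|F|^{1/(2d)}.$$
Apply (4) to $\theta_{k+2}z$. We have $V_k\le1/(2\lambda)$, and $[\theta_{k+2}]$ vanishes off $A_{\theta_{k+1}}$. Therefore
$$\frac{|F|}{2\lambda}\le\int\theta_{k+2}\operatorname{div}z\,d\mu\le\|z\|_\infty W+\int_{A_{\theta_{k+1}}}|z|\,d|\pi|.$$
Lemma 4 with $\tau=c|F|^{-1/(6d)}|z|\le1$ bounds the last integral by $C\lambda^2|F|^{1/(6d)}(W+|F|)$. Consequently
$$V_{k+3}\le C4^k\lambda^5\,V_k^{1+1/(6d)}.$$
If $V_0\le c\lambda^{-30d}$, induction gives $V_{3j}\le64^{-6dj}V_0$. Since $Z'\subset Z_k$ for all $k$, the claim follows. ∎

*Proof of Theorem 1, parts (i) and (ii).* Let $\rho=\eta/10$. Cover $\mathcal X$ by at most $C\lambda^{d/2}$ balls $B_\rho(x_0)$. For each ball put $a=\operatorname{ess\,sup}_{B_{4\rho}(x_0)}f$, and define $Z$ and $Z'$ as above. By (2), the sets $Z'$ and their analogues below the graph cover $O_\eta$. The analogues are handled by passing to $1-v(x,-t)$, so we consider only $Z'$.

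Choose $\theta$ with $\mathbb 1_{Z'}\le\theta\le\mathbb 1_Z$ and derivatives at most $C\sqrt\lambda$. Lemmas 3 and 4, with $\tau=\sqrt\beta$, give $|\pi|(A_\theta)\le C\lambda^{7/2}\sqrt\beta$. Applying (4) to $\Phi=\int_{-\infty}^t\psi$, where $\psi\in C_c^\infty(Z')^d$ and $|\psi|\le1$, gives
$$|D_xv|(Z')\le\int_{Z'}|\xi|\,d\mu+6|\pi|(A_\theta).$$
Also $|D_tv|(Z')=\mu(Z')$, and $\int_{Z'}|v-\mathbb 1_f|=\int_{Z'}v\le4\mu(Z')$. Summing over the cover bounds the left side of (i) by
$$C\lambda^{(d+7)/2}\exp\Big(-\frac{\lambda\eta^2}{300\log(4/\eta)}\Big).$$
For $\eta\ge\eta_\lambda$ we have $\lambda\eta^2/\log(4/\eta)\ge cC_0^2\log\lambda$. A large $C_0$ therefore proves (i). It also ensures $\mu(Z)\le c\lambda^{-30d}$, so Lemma 5 proves (ii). We take $\lambda_0\ge2$ so large that $\eta_\lambda\le1$ for $\lambda\ge\lambda_0$.

*Part (iii).* For smooth $u$, (5) with $T=u(x)$ gives
$$\int w(t-f)^2d\mu\le\int w\big(\lambda^{-1}|\nabla u|^2+(u-f)^2\big)dx.$$
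Smooth functions are dense in $L^2$, so
$$\|v_\lambda-\mathbb 1_f\|_{L^1}=\int|t-f|\,d\mu\to0.\tag{7}$$
Let $B$ be an open ball centered on $\Gamma_f$, intersected with $\mathcal X\times\mathbb R$. By the definition of $f_*$ and $f^*$, the function $\mathbb 1_f$ is not a.e. constant on $B$. Lower semicontinuity gives $\liminf|Dv_\lambda|(B)>0$. By (i), $B$ meets $\Sigma_\lambda$ for large $\lambda$. Since $\Gamma_f$ is compact and $\Sigma_\lambda$ lies within $\eta_\lambda$ of it, convergence follows.

Now let Assumption 2 hold, and put $\eta=\eta_\lambda$ and $r=2\eta/\gamma$. For $(x,t)\in\Gamma_f$ there is $j$ with $x\in\overline U_j$ and $f_j(x)\ge t$. So $f\ge t-Lr$ on a Euclidean ball $B_{2\eta}(y)\subset B_r(x)$. The cylinder
$$Z^+=B_\eta(y)\times(t-Lr-2\eta,\ t-Lr-\eta)$$
lies in $O_\eta$, and $\mathbb 1_f=1$ on it. In the same way we find a translate $Z^-\subset O_\eta$ on which $\mathbb 1_f=0$. Both lie in the convex set $B$ of radius $C\eta$ around $(x,t)$. The translation estimate for $BV$ functions and (i) give
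$$C\eta\,|Dv_\lambda|(B)\ge\int_{Z^+}v_\lambda-\int_{Z^-}v_\lambda\ge c\eta^{d+1}-\lambda^{-d-1}.$$
For large $\lambda$ this forces $|Dv_\lambda|(B)>\lambda^{-d-1}$. Hence $B$ meets $\Sigma_\lambda$. ∎

### B.3 Proof of Proposition 2

We first compare solutions with a linear smoother. The auxiliary fields $z_k$ will absorb noise in the proof of Theorem 2.

**Lemma 6.** *Let $w=1$ and $b=\lambda^{-1/2}$. Let $z_0=\nabla u,z_1,z_2,\dots$ be Neumann fields, with $\Delta u=\lambda(u-g)$ on $B_{r+b}(x_0)$. Suppose that the numbers $a_k=2^ka_0>0$ satisfy*
$$\|\operatorname{div}(z_k-z_0)\|_\infty\le\frac{\lambda a_k}{28},\qquad\|z_k\|_\infty\le\frac{a_0\sqrt\lambda}{28},\qquad\sum_{k\ge0}a_k\|z_k\|_\infty\le\frac\nu{28}.\tag{8}$$
*Put $s=t-u(x)$ and*
$$e(B)=\int_{B\times\mathbb R}\big(|\nabla_\xi s|^2+\lambda s^2\big)d\mu+\nu|\pi|(\{x\in B\}).$$
*Then $e(B_r(x_0))\le\frac{17}{18}e(B_{r+b}(x_0))$.*

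*Proof.* Choose a cutoff $\mathbb 1_{B_r}\le\chi\le\mathbb 1_{B_{r+b}}$ with $|\nabla\chi|\le2\sqrt\lambda$. Apply (5) with $T=t-\chi s$ and $\omega=\mathbb 1\{x\in B_r\}$. Expand the squares using $\xi=\nabla_\xi s+\nabla u$ and $t-g=s+u-g$. On the annulus,
$$|\nabla_\xi((1-\chi)s)|^2\le2|\nabla_\xi s|^2+8\lambda s^2.$$
We obtain
$$e(B_r)\le8\,e(B_{r+b}\setminus B_r)+2|I|,\qquad I=\int\big(z_0\cdot\nabla_\xi(\chi s)+\chi s\operatorname{div}z_0\big)d\mu.$$
It remains to show $|I|\le e(B_{r+b})/4$.

Fix a $C^1$ odd nondecreasing $\psi$ that is concave on $[0,\infty)$, equals the identity on $[-1,1]$, and has $|\psi|\le2$. Put
$$\psi_0=a_0\psi(s/a_0),\qquad\psi_k=a_k\psi(s/a_k)-a_{k-1}\psi(s/a_{k-1})\quad(k\ge1).$$
These functions of $s$ are odd and nondecreasing. They sum to $s$, and $|\psi_k|\le2a_k$. For $k\ge1$, $\psi_k$ vanishes when $|s|\le a_k/2$, so the sum is finite on the supports of $\mu$ and $\pi$.

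Split $I$ accordingly, and replace $z_0$ by $z_k$ in the $k$th term. By (4) with $\Phi=\chi\psi_kz_k$, the new terms have total absolute value at most
$$4\sum_ka_k\|z_k\|_\infty\,|\pi|(\{x\in B_{r+b}\})\le\tfrac\nu7\,|\pi|(\{x\in B_{r+b}\}).$$
Only terms with $k\ge1$ change. On their supports $a_0\le|s|$ and $a_k\le2|s|$. By (8), the total change is at most
$$\frac1{28}\int_{B_{r+b}\times\mathbb R}\big(2\sqrt\lambda\,|s||\nabla_\xi s|+6\lambda s^2\big)d\mu\le\frac14\int_{B_{r+b}\times\mathbb R}\big(|\nabla_\xi s|^2+\lambda s^2\big)d\mu.$$
Adding the two bounds finishes the proof. ∎

*Proof of Proposition 2.* Let $\epsilon=\lambda^{-1/3}$. The Neumann solution of $\Delta u=\lambda(u-f)$ is
$$u=\frac\epsilon2\,\frac{\cosh(\sqrt\lambda\,x_1)}{\cosh(\sqrt\lambda/2)}\quad\text{for }x_1\le\tfrac12,\qquad u(1-x_1)=\epsilon-u(x_1).$$
It satisfies $|u-f|\le\epsilon/2$ and $|\nabla u|\le\epsilon\sqrt\lambda/2$. Take $a_0=14\epsilon$ and $z_k=0$ for $k\ge1$. Then (8) holds once $7\lambda^{-1/6}\le\nu/28$. Lemma 6 with $r>\sqrt d$ gives $e(\mathcal X)=0$. So every solution equals $\mathbb 1_u$.

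Let $\rho=\frac1{12}\lambda^{-1/2}\log\lambda$. At $x_1=\frac12-\rho$ we have, for large $\lambda$,
$$u\ge\tfrac\epsilon2e^{-\sqrt\lambda\rho}=\tfrac12\lambda^{-5/12}\ge\rho.$$
Since $\Gamma_f\subset\{t=0\}\cup\{x_1\ge1/2\}$, this point of the graph of $u$ is at distance at least $\rho$ from $\Gamma_f$. ∎

### B.4 Proof of Proposition 3

Let $\rho=Cr$ with $C$ large. The bounds are trivial if $\rho>1$. Otherwise we have $\rho\ge\max(\sqrt d\,h,\lambda^{-1/2})$ and $32c_x^{-2}\lambda\beta N^d<1/2$. Every cell whose closure contains $y$ lies in $B_{2\rho}(y)$. Lemma 3 and its mirror image therefore give, for all $y\in\overline{\mathcal X}$,
$$\operatorname*{ess\,inf}_{B_{5\rho}(y)}f-\rho-\bar\varepsilon\le\hat u_*(y)\le\hat u^*(y)\le\operatorname*{ess\,sup}_{B_{5\rho}(y)}f+\rho+\bar\varepsilon.\tag{9}$$
By (2), no point of $\Gamma_{\hat u}$ is farther than $10\rho+2\bar\varepsilon$ from $\Gamma_f$.

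Under Assumption 2 we may suppose $5\rho/\gamma\le1$. Let $(x,t)\in\Gamma_f$. The set $B_{5\rho/\gamma}(x)$ contains two balls of radius $5\rho$, with $f\ge t-C\rho$ on one and $f\le t+C\rho$ on the other. Apply (9) at their centers. This rules out both alternatives in (2) for $\hat u$ when $\eta=C(\rho+\bar\varepsilon)$, and so proves the rate.

Finally, let $g=f$ and $r\to0$. Write $f^N$ for the function of cell means of $f$. The value $\hat u_Q$ is a median of $h^{-d}\int_Q\mu_x\,dx$, so it minimizes mean absolute deviation. Hence, by (7),
$$\|\hat u-f\|_{L^1}\le\|f^N-f\|_{L^1}+2\int|t-f|\,d\mu\to0.$$
Suppose that $(x,t)\in\Gamma_f$ stayed at distance more than $\eta$ from $\Gamma_{\hat u}$ along a subsequence. Then (2) for $\hat u$ would give, in the limit, $f^*(x)<t$ or $f_*(x)>t$. This is impossible. Compactness of $\Gamma_f$ completes the proof. ∎

### B.5 Proof of Theorem 2

Put $b=\lambda^{-1/2}$. Then $b^{d+2}=\epsilon_n\le\delta^2h^d$. For large $n$ we have $h\le b$ and $Lh\le\delta$. Constants denoted by $C$ in this proof do not depend on $\delta$. Since $\hat u_Q$ is a median,
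$$|\hat u_Q-a|^2\le2h^{-d}\int_{Q\times\mathbb R}(t-a)^2d\mu\qquad\text{for all }a\in\mathbb R.\tag{10}$$

*Controlling the noise.* Let $G$ be the fundamental solution of $1-\Delta$ on $\mathbb R^d$. It is a probability density, and for $d\in\{2,3\}$,
$$G(y)\le C|y|^{(1-d)/2}e^{-|y|},\qquad|\nabla G(y)|\le C|y|^{1-d}e^{-|y|/2}.$$
Write $G_\ell=\ell^{-d}G(\cdot/\ell)$. We use the scales $\ell_0=b$ and $\ell_k=2^{-k}\sqrt{hb}$ for $k\ge1$.

Let $\zeta$ be the untruncated histogram of the errors. We claim that, with probability at least $1-n^{-2}$, no cell is empty and every scale $\ell=\ell_k\ge h$ satisfies
$$\|\zeta\|_\infty\le C\delta,\qquad\|G_\ell*\zeta\|_\infty\le C\sqrt{\epsilon_n}\,\ell^{-d/2},\qquad\|\nabla G_\ell*\zeta\|_\infty\le C\delta h^{1/2}\ell^{-3/2}.\tag{11}$$

Since $nh^d\ge\delta^{-2}\log n$, Chernoff's bound shows that all cells contain at least $c_xnh^d/2$ points, except with probability $n^{-3}$. Condition on such a design. For fixed $\varphi\in L^2(\mathcal X)$, the variable $\int\varphi\zeta$ is sub-Gaussian with variance proxy at most $C\|\varphi\|_2^2/n$. So, except with probability $n^{-3}$,
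$$\Big|\int\varphi\zeta\Big|\le C\sqrt{\epsilon_n}\,\|\varphi\|_2$$
holds simultaneously for any given polynomial number of functions $\varphi$.

Cell indicators give the first bound in (11). For the other two, fold the kernels onto $\mathcal X$ by reflection. Their exponential decay makes this cost only a constant factor in the estimates
$$\|G_\ell\|_2^2\le C\ell^{-d},\qquad\int_{|y|>h}|\nabla G_\ell|^2\le Ch^{1-d}\ell^{-3}.$$
The part $|y|\le h$ of $\nabla G_\ell*\zeta$ is at most $Ch\ell^{-2}\|\zeta\|_\infty$. This proves (11) on any fixed net of polynomial size. Both convolutions are $\frac12$-Hölder with constant at most $Cn$, so a fine net proves the claim. We work on this event from now on.

*Part (i).* Apply (5) with the pairs $(\chi,\hat f_Q)$ and $(1-\chi,t)$. Here $\chi\in C_c^1(Q)$ increases to $\mathbb 1_Q$, with $\int|\nabla\chi|\to2dh^{d-1}$. This gives
$$\lambda\int_{Q\times\mathbb R}(t-\hat f_Q)^2d\mu\le4d\nu h^{d-1}.$$
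By (10), $|\hat u_Q-\hat f_Q|^2\le8d\delta$. Hence $|\hat u_Q-f_j|\le C\sqrt\delta$ on each cell where $f=f_j$ a.e.

A connected set that misses $S$ meets only one $\overline U_j$. So if the closures of two adjacent cells miss $S$, the values of $\hat u$ on them differ by at most $C\sqrt\delta<\delta^{1/3}$. Thus $\hat S$ lies within $Ch$ of $S$.

Conversely, let $x\in\overline U_i\cap\overline U_j$ with $i\ne j$. Assumption 2 provides cells in $U_i$ and in $U_j$ within $Ch$ of $x$. The values of $\hat u$ on them differ by at least $\kappa/2$. Join them by a chain of at most $C_1=C_1(d,\gamma)$ adjacent cells. Across some face, $\hat u$ changes by at least $\kappa/(2C_1)\ge\delta^{1/3}$. This proves $d_H(\hat S,S)\le Ch$.

*Part (ii).* Let $\operatorname{dist}(x_0,S)\ge r_n$, so that $f=f_j$ a.e. on $B_{r_n}(x_0)$ for some $j$. Let $g_j$ be the histogram of $f_j(X_i)+\varepsilon_i$. It equals $\hat f$ on $B_{r_n/2}(x_0)$. Put $u_\ell=G_\ell*g_j$, so that $\ell^2\Delta u_\ell=u_\ell-g_j$.

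The function $g_j-\zeta$ is within $Ch$ of the Lipschitz function $f_j$. For $h\le\ell\le b$, its convolution with $G_\ell$ is therefore within $C\ell$ of $f_j$ and has gradient at most $C$. These errors are dominated by the bounds in (11), because
$$\ell\le\sqrt{\epsilon_n}\,\ell^{-d/2},\qquad\delta^2h\ge\epsilon_nh^{1-d}\ge b^3\ge\ell^3.$$
Hence there is $M=C\delta\le1$ such that, for $\ell=\ell_k\ge h$,
$$\|g_j-f_j\|_\infty\le M,\qquad\|u_\ell-f_j\|_\infty\le C\sqrt{\epsilon_n}\,\ell^{-d/2}\le\frac{Mh}\ell,\qquad\ell^2\|\nabla u_\ell\|_\infty\le M\sqrt{h\ell}.\tag{12}$$

Take $u=u_b$ and $a_0=56M\sqrt{h/b}$. Set $z_k=\lambda\ell_k^2\nabla u_{\ell_k}$ if $\ell_k\ge h$, and $z_k=0$ otherwise. For $k\ge1$, the function $\operatorname{div}(z_k-z_0)$ is $\lambda(u_{\ell_k}-u)$ or $\lambda(g_j-u)$. In either case (12) bounds it by $2\lambda Mh/\ell_k=\lambda a_k/28$. Moreover,
$$\|z_k\|_\infty\le\lambda M\sqrt{hb}\le\frac{a_0\sqrt\lambda}{28},$$
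$$\sum_ka_k\|z_k\|_\infty\le56M^2\lambda h\Big(1+\sum_{k\ge1,\ \ell_k\ge h}\sqrt{h/\ell_k}\Big)\le C\delta\nu.$$
So (8) holds for small $\delta$.

Comparison with the constant $0$ gives $E(v)\le4\lambda$. Since $|u|\le2$ and $|\nabla u|\le\sqrt\lambda$, it follows that $e(\mathcal X)\le26\lambda$. Lemma 6 can be applied at least $r_n/(3b)=\frac{C'}3\log n$ times between the radii $\sqrt d\,h$ and $r_n/2$. For large $C'$, the cell $Q$ containing $x_0$ therefore satisfies $e(Q)\le h^d$. In particular,
$$h^{-d}\int_{Q\times\mathbb R}(t-u)^2d\mu\le b^2.$$
By (12), $|u-f_j(x_0)|\le Cb$ on $Q$. Now (10) gives $|\hat u_Q-f_j(x_0)|\le Cb$.

*Part (iii).* For large $n$, part (i) gives $d_H(\hat S,S)\le r_n$. So (ii) applies throughout the set over which the oscillation is taken. By Assumption 2, each of $U_i$ and $U_j$ contains a ball of radius $4r_n$ inside $B_{4r_n/\gamma}(x)$. The concentric balls of radius $r_n$ belong to that set. Almost everywhere on the set, $\hat u$ is within $Cr_n$ of $f_i(x)$ or of $f_j(x)$, and both cases occur with positive measure. The claim follows. ∎
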